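# Online SDN Controller Placement with Metric Overheads: Tight Bounds for Changing Traffic and Changing Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge controller placement trades the delay between nodes and controllers against the traffic exchanged by every pair of controllers. Existing guarantees for this objective take its parameters as constant. We study the online problem, in which an oblivious adversary reveals the costs of each time slot just before the operator acts. Every controller activation has the same price, and reassigning nodes is free. Assuming that the synchronization costs are metrics, we determine the optimal randomized competitive ratio for $N$ nodes in two regimes. If traffic changes over fixed metrics, the ratio is $\Theta(\log N)$, however long the horizon. If link costs also change over $T$ slots, we achieve $O(\log^2(NT))$, and the optimal ratio is $\Theta(\log^2 N)$ for $N\le T\le N^{O(1)}$. Both lower bounds hold against algorithms with unlimited computation.**

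## I. Introduction

### A. Motivation

A Software Defined Network (SDN) at the edge can run controllers on many of its own nodes. Each additional controller shortens the delay of nearby nodes, but it must also stay synchronized with all the others. Qin, Poularakis, Iosifidis and Tassiulas [1] measured both effects and derived a placement problem whose objective has quadratic and cubic terms. For uniform load-dependent costs, they obtained half of the optimal *savings* relative to an upper bound on the cost.

Their model describes one snapshot of the network, and they left the removal of its constant parameters as future work. This matters at the edge, where traffic moves and wireless links fluctuate. Recomputing the placement in every slot can be very expensive, since a new controller must be started and given the network state.

Three features make the changing problem difficult:

1) *Non-convex overheads*: Two distant controller clusters may each be cheap, while half of each is expensive. Online methods that hedge between placements therefore do not apply directly.
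2) *Many states*: There are exponentially many placements. General results for metrical task systems [2] give only an $O(N^2)$ ratio, using exponential time.
3) *Unstable rounding*: A small change in a fractional placement can cause many changes in its rounded version.

This leads to two questions: *How closely can an operator follow the best placement sequence in hindsight? Are changing links harder to follow than changing traffic?*

### B. Methodology and Contributions

We answer both questions for metric synchronization costs and a uniform activation price. Table I summarizes the answers.

TABLE I
RANDOMIZED COMPETITIVE RATIOS FOR $N$ NODES AND $T$ SLOTS.

| Regime | Upper bound | Lower bound |
|---|---|---|
| Changing traffic | $O(\log N)$ for all $T$ | $\Omega(\log N)$ for $T\ge 3\log_2(N+1)$ |
| Changing links | $O(\log^2(NT))$ | $\Omega(\log^2 N)$ for $T\ge N$ |

Our contributions are the following:

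- *Virtual Leaders*. We price all synchronization traffic as if it passed through one leader. We show that a leader can be chosen which is both accurate and rarely replaced, even if the metrics change completely in every slot. This reduces the problem to tracking polynomially many convex problems.
- *Online Algorithms*. We obtain the upper bounds of Table I, on the cost itself rather than on savings. For changing traffic, the logarithm multiplies only the activation cost of the offline policy. The main tool is an online rounding that loses only constant factors, whatever the spread of the distances.
- *Matching Lower Bounds*. For changing links, we use a private information retrieval scheme to reveal a good placement very slowly. An online algorithm must either keep too many controllers or keep activating new ones.
- *Role of the Assumptions*. For changing links, dropping either the triangle inequality or the uniform price rules out polylogarithmic ratios in polynomial time, even offline, unless P = NP.

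Section II defines the problem. Section III develops the algorithms and Section IV the lower bounds. Section V discusses earlier work, and Section VI concludes.

## II. Modeling the Online Controller Placement Problem

The network has a set $\mathcal N$ of $N\ge2$ nodes, a subset $\mathcal N_h$ of possible hosts, and a cloud controller $c$ that is always on. We call the elements of $\mathcal S=\mathcal N_h\cup\{c\}$ *sites* and write $M=|\mathcal S|$.

At the start of slot $t=1,\dots,T$, the operator learns:

- flow rates $\lambda^t_n\ge0$ for the nodes;
- assignment costs $d^t_{nm}\ge0$ between nodes and sites;
- constant and load-dependent synchronization costs $w^{con,t}$ and $w^{dep,t}$.

We assume that both synchronization costs are metrics on $\mathcal S$, with zero distances allowed. Shortest-path costs, such as the hop counts used in [1], have this property. We omit $t$ when it is clear.

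The operator then chooses a placement $X\subseteq\mathcal S$ containing $c$ and an assignment $\sigma:\mathcal N\to X$. It pays

$$J^t(X,\sigma)=\sum_{n}\lambda_n d_{n\sigma(n)}+\sum_{m,l\in X}w^{con}_{ml}+\sum_n\lambda_n\sum_{l\in X}w^{dep}_{\sigma(n)l}. \tag{1}$$

With unit rates this is the objective of [1], whose balancing weight we absorb into the synchronization costs.

A *policy* is a sequence $(X^t,\sigma^t)$ with $X^0=\{c\}$. Its operating cost and its number of activations are

$$J=\sum_t J^t(X^t,\sigma^t),\qquad A=\sum_t|X^t\setminus X^{t-1}|.$$

Its total cost is $J+DA$, where $D>0$ is the activation price.

An online algorithm is *$\varrho$-competitive* if $\mathbb E[J+DA]\le\varrho(J^*+DA^*)$ for every input and every policy with values $J^*,A^*$. The input is fixed independently of the algorithm's random choices. Our algorithms need not know $T$.

We consider two regimes:

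- **Changing traffic.** The cost $d$ is a fixed metric on $\mathcal N\cup\{c\}$, and $w^{dep}$ is fixed. The rates and the metric $w^{con}$ may change arbitrarily.
- **Changing links.** All parameters may change, and $d^t$ need not be a metric.

## III. Online Algorithms

We first linearize the cost, then maintain fractional placements, and finally round them. Only the rounding and one parameter differ between the regimes.

### A. Virtual leaders

A *profile* is a pair $\pi=(k,r)$ of a size $k\in\{2,4,6,\dots,2M\}$ and a virtual leader $r\in\mathcal S$. There are $M^2$ profiles. The leader is an accounting device, and the controllers still pay (1).

Let $\Lambda=\sum_n\lambda_n$. In each slot, a profile defines the prices

$$h_m=2k\,w^{con}_{mr}+\Lambda w^{dep}_{mr},\qquad a_{nm}=d_{nm}+k\,w^{dep}_{mr}, \tag{2}$$

and the linear cost

$$L^t_\pi(X,\sigma)=\sum_{m\in X}h_m+\sum_n\lambda_n a_{n\sigma(n)}.$$

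The next lemma relates this cost to (1). All lemmas are proved in the appendices.

**Lemma 1:** (a) If $|X|\le\kappa k$ with $\kappa\ge1$, then $J^t(X,\sigma)\le\kappa L^t_\pi(X,\sigma)$.

(b) Consider any policy $(X^t,\sigma^t)$ with values $J^*,A^*$. There is a random partition of the slots into intervals $I_j$, with profiles $\pi_j=(k_j,r_j)$, such that $|X^t|\le k_j$ on $I_j$ and

$$\mathbb E\sum_j\sum_{t\in I_j}L^t_{\pi_j}(X^t,\sigma^t)\le8J^*,\qquad \mathbb E\sum_jk_j\le2+16A^*.$$

By the last inequality, we can afford to rebuild the whole cluster whenever the profile changes.

### B. Fractional placement

We use entropic regularization in the manner of [3]. Fix an internal activation price $P>0$, and let

$$\psi_\delta(u,v)=(u+\delta)\ln\frac{u+\delta}{v+\delta}-u,\qquad G=\ln(1+4M^2).$$

Every profile $(k,r)$ maintains its own vector $\boldsymbol x^t$, starting from $\boldsymbol x^0=0$. In slot $t$ it solves the following convex program, with $\delta=1/(2M)$:

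$$\begin{aligned}\min_{\boldsymbol x,\boldsymbol y}\ &\sum_m h_mx_m+\sum_{n,m}\lambda_na_{nm}y_{nm}+P\sum_m\psi_\delta(x_m,x_m^{t-1})\\ \text{s.t. }&\sum_m y_{nm}=\tfrac12\ \ \forall n,\qquad 0\le y_{nm}\le x_m\ \ \forall n,m,\qquad\sum_mx_m\le k.\end{aligned} \tag{3}$$

The *mass* of a set of sites is the sum of its $x^t_m$ values. Let $B(n,R)=\{m:a_{nm}\le R\}$, and let $\rho_n$ be the least $R$ for which this ball has mass at least $1/2$. Writing $|\boldsymbol v|_+=\sum_m\max(v_m,0)$, we define the *loss* of the profile as

$$\ell^t_\pi=h_c+\sum_mh_mx^t_m+\sum_n\lambda_n\rho_n+P|\boldsymbol x^t-\boldsymbol x^{t-1}|_+. \tag{4}$$

**Lemma 2:** Suppose that a policy has $|X^t|\le k$ throughout an interval $I$ and makes $A_I$ activations in it. Then

$$\sum_{t\in I}\ell^t_\pi\le5\sum_{t\in I}L^t_\pi(X^t,\sigma^t)+8PG(k+A_I).$$

We also maintain a distribution $\boldsymbol z^t$ over profiles, initially concentrated on $(2,c)$. It is the probability vector minimizing

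$$\sum_\pi z_\pi\ell^t_\pi+P\sum_\pi k_\pi\,\psi_{1/M^2}(z_\pi,z^{t-1}_\pi), \tag{5}$$

where $k_\pi$ is the size of $\pi$.

The current profile $\pi^t$ has law $\boldsymbol z^t$ and is maximally coupled with $\pi^{t-1}$. It therefore enters $\pi$ in slot $t$ with probability $\max(z^t_\pi-z^{t-1}_\pi,0)$. A *visit* is a maximal interval on which $\pi^t$ is constant.

**Lemma 3:** For every policy with values $J^*,A^*$,

$$\Phi:=\mathbb E\Big[\sum_t\ell^t_{\pi^t}+P\sum_{\text{visits}}k_\pi\Big]\le120J^*+456\,PG(A^*+1).$$

### C. Online rounding

During a visit, we round the vectors of the visited profile, starting afresh. For an interval $I=[s,s']$, let $V=\sum_{t=s+1}^{s'}|\boldsymbol x^t-\boldsymbol x^{t-1}|_+$.

**Definition 1:** A *$\kappa$-rounding* produces random sets $Y^t\subseteq\mathcal S$ online, for $t\in I$, such that:

1) $|Y^t|\le\kappa k$, and $Y^t$ meets $B(n,\kappa\rho_n)$ for every node $n$;
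2) $\Pr[m\in Y^t]\le\kappa x^t_m$ for every site $m$;
3) the expected number of insertions, starting from the empty set, is at most $\kappa(k+V)$.

Independent random thresholds, as in online covering [4], give the following.

**Lemma 4:** For changing links, there is an $O(\log(NT))$-rounding.

For changing traffic we can remove the logarithm. The prices $a_{nm}$ of a profile are then fixed, and for nodes $n,q$ they satisfy

$$a_{nm}\le d_{nq}+a_{qm},\qquad d_{nq}\le a_{nm}+a_{qm}. \tag{6}$$

A *cell* $(p,R)$ consists of a node $p$ and a radius $R\ge0$. Its *core* is $B(p,R)$. Two cells with $R\ge R'$ are *separated* if

$$d_{pp'}>2R+20R'. \tag{7}$$

Algorithm 1 maintains a family of pairwise separated *live* cells, initially empty. It uses

$$g(n)=\min_{(p,R)\text{ live}}(d_{np}+3R),$$

which is infinite if no cell is live. It also uses $\rho'_n$, defined like $\rho_n$ with mass $1/4$ in place of $1/2$. The gap between these two masses prevents repeated reactions to small changes.

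> **Algorithm 1: Cell Rounding (one slot)**
>
> 1. Update the masses to $\boldsymbol x^t$.
> 2. One at a time, *retire* the cells whose cores have mass below $1/8$.
> 3. While some node $n$ has $g(n)>220\rho_n$:
>    - choose a node $q$ minimizing $d_{nq}+6\rho'_q$;
>    - *evict* all cells that are not separated from $(q,\rho'_q)$;
>    - create the cell $(q,\rho'_q)$.
> 4. Put in $Y^t$ one site from each live core, drawn in proportion to $\boldsymbol x^t$. For a surviving cell, maximally couple this draw with its previous one.

**Lemma 5:** For changing traffic, Algorithm 1 is a $220$-rounding.

### D. Competitive guarantees

Algorithm 2 combines these parts. Its main work is to solve $M^2+1$ convex programs of polynomial size per slot. As is customary, our analysis uses their exact solutions.

> **Algorithm 2: Online Placement (one slot)**
>
> 1. Solve (3) for every profile, solve (5), and update $\pi^t$.
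> 2. If using only the cloud in slots $1,\dots,t$ costs at most $PG$, use only the cloud.
> 3. Otherwise, round the vector of $\pi^t$ and set $X^t=Y^t\cup\{c\}$. Assign each node $n$ to a site of $X^t$ minimizing $a_{nm}$.

**Theorem 1:** For changing traffic, Algorithm 2 with $P=D$ satisfies

$$\mathbb E[J+DA]\le C\,(J^*+DA^*\ln N)$$

for every policy and every horizon, where $C$ is an absolute constant.

**Theorem 2:** For changing links, Algorithm 2 with $P=D/G$ is $O(\log^2(NT))$-competitive.

*Proof of both theorems:* Let $W=J^*+PGA^*$. Either $A^*\ge1$, or the comparison policy uses only the cloud. In both cases, the slots handled by Step 2 cost at most $W$ in total. For the same reason, $PG\le W$ if Step 3 is ever reached. Lemma 3 then gives $\Phi=O(W)$.

Suppose that Step 3 uses a $\kappa$-rounding with $\kappa\ge1$, and condition on the sequence of profiles. Definition 1 gives $|X^t|\le2\kappa k$ and $\mathbb E L^t_{\pi^t}(X^t,\sigma^t)\le\kappa\ell^t_{\pi^t}$. By Lemma 1(a), these slots have expected operating cost at most $2\kappa^2\sum_t\ell^t_{\pi^t}$. Each visit causes at most $\kappa(k+V)$ expected activations, and $PV$ is at most its total loss. Hence

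$$\mathbb E J=O(\kappa^2W),\qquad \mathbb E A=O(\kappa W/P). \tag{8}$$

Now apply Lemma 5 with $P=D$, or Lemma 4 with $P=D/G$, and use $G=O(\log N)$. ∎

Equation (8) also describes a tradeoff. For changing traffic, the choice $P=D/G$ keeps the expected operating cost within a constant factor of the optimal total cost. Only the activation cost then loses a factor $O(\log N)$.

## IV. Lower Bounds

For the online bounds, we construct random inputs that are hard for every deterministic algorithm. By Yao's principle, the bounds extend to randomized algorithms. Idle nodes and zero-cost slots can be added to reach given values of $N$ and $T$.

### A. Changing traffic

The first bound adapts the familiar halving argument from online covering and facility location.

**Theorem 3:** For changing traffic and $T\ge3\log_2(N+1)$, every randomized online algorithm has ratio $\Omega(\log N)$.

*Proof:* Take a complete binary tree with levels $0,\dots,K-1$, where $K=\lfloor\log_2(N+1)\rfloor\ge2$. Its leaves are the hosts, and the cloud is the parent of its root. The edge above a level-$i$ node has length $K^{-i}$. Let $d$ be the tree metric, $w^{con}=\frac{D}{4K}d$, and $w^{dep}=0$.

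A phase starts with $2K$ slots of zero traffic. Then a uniformly random root-to-leaf path $v_0,\dots,v_{K-1}$ is revealed in $K$ busy slots. In busy slot $i$, only $v_i$ has traffic, with rate $DK^i$.

An offline policy runs the final leaf during the busy slots. It pays $D$ for activation, at most $2D$ for assignment, and at most $D$ for synchronization.

Call a host *used* once the online algorithm runs it in a busy slot. Each used host costs at least $D$ in this phase, since it was either activated or synchronized with the cloud throughout the idle slots. Let $b_i$ count the hosts first used in busy slot $i$. Let $n_i$ count the hosts used so far in the subtree of $v_i$, with $n_{-1}=0$. Then

$$\mathbb En_i\le\tfrac12\mathbb En_{i-1}+\mathbb Eb_i,$$

so $\sum_i\mathbb En_i\le2\sum_i\mathbb Eb_i$. A slot with $n_i=0$ has assignment cost at least $D$. The expected cost of the phase is thus at least

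$$D\sum_i\big(\tfrac12\mathbb En_i+\Pr[n_i=0]\big)\ge DK/2.$$

The ratio is at least $K/8$. ∎

### B. Changing links

To force a second logarithm, we hide one good placement and test it in many rounds. Each round reveals a single field element about it. Nevertheless, any placement of moderate size fails a constant fraction of the round's independent groups of tests, in expectation.

**Theorem 4:** For changing links and $T\ge N$, every randomized online algorithm has ratio $\Omega(\log^2N)$. This holds even if $w^{dep}=0$ and, in each slot, $d$ and $w^{con}$ are the same metric.

*Proof:* We use one non-host node $n_0$ and two kinds of slots.

- A *quiet slot* has no traffic, and all distinct points are at distance $\omega$. Its cost is $\omega|X|(|X|-1)$.
- A *probe* of a host set $H$ has distance zero within $H\cup\{n_0\}$ and distance $\varepsilon$ between all other distinct points. Only $n_0$ has traffic, with rate $D/\varepsilon$. The assignment cost can be zero if $X$ meets $H$, and is $D$ otherwise.

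*Parameters.* Let $K$ be a large integer and $q\in[4K^2,8K^2]$ a prime. Let $b=O(K^{2/3})$ be the least integer with $\binom b3\ge K^2$. Set $Q=q^b$ and $\omega=8D/(K^2Q)$.

We need a family $\mathcal U$ of subsets of $\mathbb F_q$ with the following property. For all disjoint $E_1,E_2\subseteq\mathbb F_q$ with $|E_1|+|E_2|\le K$, some $U\in\mathcal U$ avoids $E_1$ and contains $E_2$. A random set works for a given pair with probability at least $2^{-K}$, and there are at most $(2q+1)^K$ pairs. By a union bound, such a family exists with $|\mathcal U|=2^{O(K)}$.

*The hidden placement.* The hosts form $2Q$ groups, indexed by $(i,y)\in\{1,2\}\times\mathbb F_q^b$. Each group has one host for every label $(s,\boldsymbol s)\in\mathbb F_q\times\mathbb F_q^b$.

Fix $K^2$ distinct triples $\tau\subseteq\{1,\dots,b\}$, and draw independent uniform values $v_\tau\in\mathbb F_q$. Define

$$F(y)=\sum_\tau v_\tau\prod_{j\in\tau}y_j.$$

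The hidden placement contains the host with label $(F(y),\nabla F(y))$ from each group $(i,y)$.

Let $e_\tau$ be the indicator vector of $\tau$, so that $F(e_\tau)=v_\tau$. Every univariate polynomial $\varphi$ of degree at most three over $\mathbb F_q$ satisfies

$$\varphi(0)=\tfrac12\big(\varphi(1)+\varphi(-1)\big)-\tfrac14\big(\varphi'(1)-\varphi'(-1)\big). \tag{9}$$

Taking $\varphi(u)=F(e_\tau+uz)$ recovers $v_\tau$ from two hidden labels. This is the decoding rule of Woodruff and Yekhanin [5].

*The rounds.* There is one round for each $\tau$. For every $z\in\mathbb F_q^b$, it pairs group $(1,e_\tau+z)$ with group $(2,e_\tau-z)$. These $Q$ pairs are disjoint. Within a pair, give the host with label $(s,\boldsymbol s)$ the color

$$\tfrac12s-\tfrac14\langle z,\boldsymbol s\rangle\ \text{ in the first group},\qquad v_\tau-\tfrac12s-\tfrac14\langle z,\boldsymbol s\rangle\ \text{ in the second}.$$

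By (9), the two hidden hosts have the same color.

The round starts with a quiet slot. Then, for every pair and every $U\in\mathcal U$, it has one probe. The probed set consists of the first-group hosts with color in $U$ and the second-group hosts with color outside $U$.

*Offline cost.* The hidden placement meets every probed set. For small enough $\varepsilon$, keeping it throughout costs at most

$$2QD+K^2\omega(2Q+1)(2Q)+QD\le51QD.$$

*Online cost.* Let $X$ be the online placement in the quiet slot of round $\tau$. Earlier rounds depend only on the other coefficients of $F$, so $X$ is independent of $v_\tau$.

If $X$ has more than $KQ/4$ hosts, the quiet slot costs at least $\omega(KQ/4)^2=QD/2$.

Otherwise, at least $3Q/4$ pairs contain at most $K$ hosts of $X$. Fix such a pair. Two hosts from its different groups have the same color for exactly one value of $v_\tau$. With probability at least $1-K^2/q\ge3/4$, the color sets of $X$ in the two groups are therefore disjoint.

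In that event, $X$ misses some probe of the pair. The algorithm must activate a host of the pair or pay $D$ in that probe. These charges are distinct for different pairs, so the round costs at least $(3/4)^2QD>QD/2$ in expectation.

Summing over the rounds gives a ratio of at least $K^2/102$. The input has $2Qq^{b+1}+1=2^{o(K)}$ nodes and $K^2(1+Q|\mathcal U|)=2^{O(K)}$ slots. Both are at most $N$ for a suitable $K=\Theta(\log N)$. ∎

Both constructions can be repeated with fresh randomness. On long inputs, they thus also apply if an additive term independent of $T$ is allowed in the definition of competitiveness.

### C. Offline hardness

For changing links, foresight does not improve the order of the ratio for a polynomial-time algorithm. The next result, proved in the appendix, also explains our two assumptions.

**Theorem 5:** Consider changing links with $T\le N$. Unless P = NP, no deterministic polynomial-time algorithm that sees the entire input achieves:

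(a) ratio $o(\log^2N)$;

(b) any ratio polynomial in $N$, if $w^{con}$ may violate the triangle inequality;

(c) any ratio polylogarithmic in $N$, if some hosts may have activation price zero.

## V. Related Work

Controller placement was introduced by Heller et al. [6]. The objective (1) comes from [1], and related static objectives were treated by clustering in [7] and by submodular optimization in [8]. Dynamic placement heuristics appear in [9] and [10], and online controller assignment in data centers is studied in [11]. We know of no earlier polylogarithmic competitive ratio for placement with location-dependent costs between all controller pairs.

Our fractional updates use the regularization method of Buchbinder, Chen and Naor [3]. Combining online algorithms through a task system follows [2] and [12]. Replacing all-pairs routing by a star is a classical idea [13], and the random choice of leader is min-wise sampling [14]. Lemma 1 uses these two ideas together to charge leader changes to activations.

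Facility location in evolving metrics was studied offline in [15] and online in [16], with linear opening costs and charges for reassigning clients. The closest work to Lemma 5 is that of Buchbinder, Levin and Yang [17], who round online fractional clusterings. Their recourse bound includes the logarithm of the metric's aspect ratio. Lemma 5 has no such factor, although it opens a constant factor more sites. Its use of separated balls of locally small radius is in the spirit of [18].

Theorem 4 combines the retrieval scheme of [5] with the set systems used by Lund and Yannakakis [19] for the hardness of set cover. The quadratic overhead turns their logarithmic gap in placement size into a squared logarithmic gap in cost.

## VI. Conclusion & Future Work

We determined the order of the optimal competitive ratio for edge controller placement with metric overheads and a uniform activation price. It is $\log N$ for changing traffic, and $\log^2N$ for changing links with $N\le T\le N^{O(1)}$. Changing links are thus provably harder to follow than changing traffic.

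Our constants are large, and we have not evaluated the algorithms experimentally. The model also does not charge for moving a node between controllers. It remains open whether such charges, or host-dependent activation prices, permit a polylogarithmic ratio when all metrics are fixed.

## Appendix A: Proof of Lemma 1

(a) The triangle inequality gives

$$\sum_{m,l\in X}w^{con}_{ml}\le2|X|\sum_{m\in X}w^{con}_{mr},\qquad \sum_{l\in X}w^{dep}_{\sigma(n)l}\le|X|w^{dep}_{\sigma(n)r}+\sum_{l\in X}w^{dep}_{lr}.$$

Substitute these in (1) and use $|X|\le\kappa k$.

(b) Order the sites uniformly at random, once, and let $r^t$ be the first site of $X^t$. Set $k^0=2$. Keep $k^t=k^{t-1}$ if $k^{t-1}/4\le|X^t|\le k^{t-1}$, and otherwise reset it to $2|X^t|$. Thus $|X^t|\le k^t\le4|X^t|$. The intervals are the maximal runs of the profile $(k^t,r^t)$.

In each slot, $r$ is uniform on $X$. Therefore

$$\mathbb E\sum_{m\in X}2kw^{con}_{mr}\le8\sum_{m,l\in X}w^{con}_{ml},\qquad \mathbb E\,kw^{dep}_{\sigma(n)r}\le4\sum_{l\in X}w^{dep}_{\sigma(n)l}.$$

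The triangle inequality through $\sigma(n)$ also gives $\mathbb E\sum_{m\in X}w^{dep}_{mr}\le2\sum_{l\in X}w^{dep}_{\sigma(n)l}$ for every $n$. Weighting the last two bounds by $\lambda_n$ and summing yields $\mathbb EL^t\le8J^t$.

Let $c_t=|X^t\triangle X^{t-1}|$, so that $\sum_tc_t\le2A^*$. The leader changes with probability $c_t/|X^t\cup X^{t-1}|$. Leader changes thus contribute at most $4\sum_tc_t$ to $\mathbb E\sum_jk_j$.

If consecutive resets occur at sizes $s$ and $s'$, then $s'>2s$ or $s'<s/2$. Here time zero counts as a reset. In both cases the new value $2s'$ is at most $4|s'-s|$, so resets contribute at most $4\sum_tc_t$. The initial value contributes $2$. ∎

## Appendix B: Proof of Lemmas 2 and 3

For a sequence $u^t\in[0,\bar u]$, let $\Delta^t=\ln\frac{u^t+\delta}{u^{t-1}+\delta}$. This is the derivative of $\psi_\delta(\cdot,u^{t-1})$ at $u^t$. We use three facts:

$$u^t-u^{t-1}\le(u^t+\delta)\Delta^t,\qquad \sum_{t=s}^{s'}\Delta^t\le\ln(1+\bar u/\delta),\qquad \sum_{t=s}^{s'}u^t\Delta^t\ge-u^{s-1}. \tag{10}$$

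The first follows from $\ln v\ge1-1/v$, and the second telescopes. The third follows by summing $u^t\Delta^t\ge\int_{u^{t-1}}^{u^t}\frac{v}{v+\delta}\,dv$. For both (3) and (5), we have $\ln(1+\bar u/\delta)\le G$.

**Lemma 2.** Fix a slot. The constraints of (3) are linear, so there are multipliers $\alpha_n$, $\beta_{nm}\ge0$ and $\mu\ge0$ with

$$h_m-\beta_m+P\Delta_m+\mu=0,\qquad \lambda_na_{nm}+\beta_{nm}\ge\alpha_n, \tag{11}$$

where $\beta_m=\sum_n\beta_{nm}$. The inequality is tight if $y_{nm}>0$. Moreover, $\beta_{nm}>0$ implies $y_{nm}=x_m$, and $\mu>0$ implies $\sum_mx_m=k$.

Put $\alpha=\sum_n\alpha_n$. The sites with $y_{nm}>0$ have mass at least $1/2$ and satisfy $\lambda_na_{nm}\le\alpha_n$. Hence $\lambda_n\rho_n\le\alpha_n$. Complementary slackness also gives

$$\sum_m\beta_mx_m=\sum_{n,m}\beta_{nm}y_{nm}\le\alpha/2,\qquad \beta_m\le\alpha\ \text{ whenever }x_m>0.$$

Since $P\Delta_m\le\beta_m$, the first fact in (10) yields

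$$P|\boldsymbol x^t-\boldsymbol x^{t-1}|_+\le\sum_{m:x_m>0}(x_m+\delta)\beta_m\le\alpha.$$

Thus $\ell^t_\pi\le h_c+\sum_mh_mx_m+2\alpha$.

Multiply the equation in (11) by $x_m-\mathbf 1_X(m)$ and sum over $m$. The term involving $\mu$ is nonnegative because $|X|\le k$. Also, $\sum_{m\in X}\beta_m\ge\alpha-\sum_n\lambda_na_{n\sigma(n)}$. It follows that

$$\sum_mh_mx_m+\alpha/2\le L^t_\pi(X,\sigma)+P\langle\boldsymbol\Delta,\mathbf 1_X-\boldsymbol x\rangle.$$

Since $h_c\le L^t_\pi(X,\sigma)$, we obtain

$$\ell^t_\pi\le5L^t_\pi(X,\sigma)+4P\langle\boldsymbol\Delta,\mathbf 1_X-\boldsymbol x\rangle.$$

Now sum over $I$. Counted over all sites, there are at most $k+A_I$ maximal runs of slots during which a site belongs to $X^t$. By (10), each contributes at most $G$ to $\sum_t\langle\boldsymbol\Delta^t,\mathbf 1_{X^t}\rangle$. Also by (10), $-\sum_t\langle\boldsymbol\Delta^t,\boldsymbol x^t\rangle\le k$. Since $G\ge1$, the lemma follows. ∎

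**Lemma 3.** Optimality in (5) gives a number $\nu^t$ such that

$$\ell^t_\pi+Pk_\pi\Delta^t_\pi\ge\nu^t, \tag{12}$$

with equality if $z^t_\pi>0$. Some profile of positive probability has $\Delta^t_\pi\ge0$, so $\nu^t\ge0$.

If $z_\pi$ increases, then $Pk_\pi\Delta^t_\pi\le\nu^t$. By (10),

$$P\sum_\pi k_\pi\max(z^t_\pi-z^{t-1}_\pi,0)\le\sum_\pi(z^t_\pi+M^{-2})\nu^t=2\nu^t.$$

Including the initial profile, the visits contribute at most $2P+2\sum_t\nu^t$ to $\Phi$. Averaging (12) over $\boldsymbol z^t$ and using (10) shows that the losses contribute at most $2P+\sum_t\nu^t$.

Finally, apply (12) to the profiles of Lemma 1(b), and then use (10) and Lemma 2:

$$\sum_t\nu^t\le\mathbb E\sum_j\Big(\sum_{t\in I_j}\ell^t_{\pi_j}+PGk_j\Big)\le40J^*+PG(18+152A^*).$$

Substituting in $\Phi\le4P+3\sum_t\nu^t$ completes the proof. ∎

## Appendix C: Proof of Lemma 4

Let $\theta_t=2\ln(4(N+1)t^2)$. A *trial* draws independent rate-one exponential variables $\xi_m$ and proposes $Y^t=\{m:\xi_m\le\theta_tx^t_m\}$. It *fails* in slot $t$ if $|Y^t|>3\theta_tk$ or if $Y^t$ misses some ball $B(n,\rho_n)$.

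Each ball is missed with probability at most $e^{-\theta_t/2}$. A Chernoff bound gives at most $e^{-\theta_tk}$ for the size event. The probability that a trial ever fails is therefore at most $\sum_t1/(4t^2)<1/2$.

Follow one trial until it fails, then switch to a fresh one, repeating within the slot if necessary. Trial $j$ is used only if each earlier trial fails somewhere in $I$. That event is independent of trial $j$ and has probability at most $2^{1-j}$. Hence $\Pr[m\in Y^t]\le2\theta_tx^t_m$.

A trial followed throughout $I=[s,s']$ makes at most

$$\theta_sk+\sum_{t=s+1}^{s'}|\theta_t\boldsymbol x^t-\theta_{t-1}\boldsymbol x^{t-1}|_+\le\theta_T(k+V)$$

insertions in expectation. Following it for only part of $I$ requires no more insertions. The expected total is thus at most $2\theta_T(k+V)$, and we may take $\kappa=3\theta_T$. ∎

## Appendix D: Proof of Lemma 5

**1) Evictions.** Suppose that an iteration for node $n$ evicts $(p,R)$ and creates $(q,R')$. Write $\rho=\rho_n$, and call $(n,\rho)$ the *trigger* of the evicted cell.

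The choice of $q$ gives $d_{nq}+6R'\le6\rho'_n\le6\rho$. Failure of separation gives $d_{pq}\le2R+20R'$, whichever radius is larger. Hence $d_{np}\le2R+20\rho$. Since $220\rho<g(n)\le d_{np}+3R$, we have

$$d_{np}\le2R+20\rho,\qquad R>40\rho. \tag{13}$$

In particular, $d_{pq}+3R'\le2R+23R'\le3R$. A complete iteration therefore never increases $g$ at any node. It also leaves $g(n)\le6\rho_n$, so Step 3 ends within $N$ iterations.

**2) Placement quality.** Live cores are disjoint by (6) and (7). At the end of a slot, each has mass at least $1/8$. Thus $|Y^t|\le8k$ and $\Pr[m\in Y^t]\le8x^t_m$. By (6), every node $n$ has a site of $Y^t$ with $a_{nm}\le g(n)\le220\rho_n$.

It remains to count insertions. The total increase of mass is $V$, so the total decrease is at most $k+V$.

**3) Retirements.** A core has mass at least $1/4$ at creation and below $1/8$ at retirement. Since live cores are disjoint, at most $8(k+V)$ cells retire.

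**4) Exposed cells.** Call an evicted cell with trigger $(n,\rho)$ *exposed* if $g(n)\ge10\rho$ throughout its life. Otherwise call it *shielded*. Here $\rho$ keeps the value it has at the eviction.

When the cell $(p,R)$ was created, the minimizing choice of $p$ ensured that $\rho'_n\ge R-d_{np}/6$. By (13), this exceeds $\rho$. The ball $B(n,\rho)$ thus had mass below $1/4$ at creation, and it has mass at least $1/2$ at eviction.

We claim that two exposed cells that are live together have disjoint trigger balls. Suppose otherwise, and index the cells so that $R_1\ge R_2$. Write $(n_i,\rho_i)$ for their triggers. Then $d_{n_1n_2}\le\rho_1+\rho_2$ by (6). Equations (7) and (13) give

$$2R_1+20R_2<d_{p_1p_2}\le2R_1+2R_2+21\rho_1+21\rho_2.$$

Since $21\rho_2<R_2$, we get $17R_2<21\rho_1$. While both cells are live,

$$g(n_1)\le d_{n_1p_2}+3R_2\le\rho_1+21\rho_2+5R_2<9\rho_1,$$

which contradicts exposure.

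Each exposed cell can therefore be charged a mass increase of $1/4$, and no increase is charged twice. There are at most $4V$ exposed cells.

**5) Shielded cells.** A shielded cell has $\rho>0$. During its life, its *level* $\min(g(n)/\rho,220)$ rises from below $10$ to $220$. By part 1, it rises only at retirements. We show that one retirement raises all these levels by at most $660$ in total.

Let $(p_0,R_0)$ retire. Let $(p_j,R_j)$, for $j=1,\dots,s$, be the live shielded cells whose levels rise. Write $(n_j,\rho_j)$ for their triggers, and order them so that $R_1\ge\dots\ge R_s$.

The retiring cell attained $g(n_j)$, and this value was below $220\rho_j$. By (13),

$$d_{p_0p_j}<2R_j+240\rho_j<8R_j.$$

For $j<s$, separation gives $2R_j+20R_{j+1}<2R_j+240\rho_j+8R_{j+1}$. Hence

$$R_{j+1}<20\rho_j<R_j/2. \tag{14}$$

Cell $s$ remains live, so each $g(n_j)$ increases by at most $d_{p_0p_s}+3R_s\le11R_s$. By (14), the level of cell $j<s$ rises by at most

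$$11R_s/\rho_j\le220R_s/R_{j+1}\le220\cdot2^{-(s-1-j)}.$$

These bounds sum to at most $440$, and the level of cell $s$ rises by at most $220$.

Each shielded cell needs a total rise of at least $210$. Their number is thus at most $660/210<4$ times the number of retirements, and so at most $32(k+V)$.

**6) Total.** At most $8k$ cells survive to the end. Adding the retired, exposed and shielded cells, at most $48(k+V)$ cells are created.

For a cell that survives from one slot to the next, the total variation distance between its two sampling distributions is at most $8$ times the $\ell_1$ change of $\boldsymbol x$ on its core. Such changes cause at most $8(k+2V)$ expected insertions. The total is at most $64(k+V)$. ∎

## Appendix E: Proof of Theorem 5

We use the slots of Theorem 4, now with zero synchronization cost in probes. Padding with idle nodes ensures $T\le N$. Let $\varrho$ be the ratio of the assumed algorithm.

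**(a)** Set cover is NP-hard to approximate within some constant times the logarithm of the instance size [20]. Take an instance with $m$ sets and optimum $k$. Make each set a host and put $D=m^2$. A round consists of a quiet slot with $\omega=1$, followed by one probe per element, of the sets containing it. Use $R=mD$ rounds.

Keeping an optimal cover costs at most $kD+Rk(k+1)\le3Rk^2$. Some round of the algorithm therefore costs at most $3\varrho k^2$. If this round costs at least $D$, then $m\le\sqrt{3\varrho}\,k$, and we take all sets. Otherwise it has no activation and no missed probe, so its first placement gives a cover of size at most $\sqrt{3\varrho}\,k$. Thus $\varrho=o(\log^2N)$ would imply P = NP.

**(b)** Given a 3SAT formula, use one slot, a host per literal, and a unit-rate node per clause. A clause has assignment cost $0$ to its literals and $1$ to all other sites. Let $w^{con}$ be $1$ between complementary literals and $0$ elsewhere. Set $w^{dep}=0$ and $D=2^{-N}/N$. The optimum is at most $2^{-N}$ if the formula is satisfiable, and at least $1$ otherwise.

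**(c)** In red-blue set cover, we must cover all blue elements while covering as few red elements as possible. This problem has no polynomial-time polylogarithmic approximation unless P = NP [21]. Take an instance with $m$ sets and optimum $k\ge1$.

Each set is a host whose activation price $D$ is one more than the number of red elements. Add $K=2m(m+1)$ hosts of price zero, and set $w^{dep}=0$. A round has one slot per red element, followed by one probe per blue element. Use $R=mD$ rounds.

In the slot of red element $e$, only the free hosts have traffic. Each has rate $1$, assignment cost $0$ to itself, and assignment cost $1/K$ to all other sites. The metric $w^{con}$ is $1/K$ across the cut between the sets containing $e$ and all other sites, and zero within each side.

If no active set contains $e$, activating all free hosts gives cost zero. Otherwise, using $j$ free hosts costs at least $(K-j)/K+2j/K\ge1$, while using none costs at most $2$. The optimal total cost is thus at most $mD+2Rk\le3Rk$.

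Some round of the algorithm costs at most $3\varrho k$. If it costs at least $D$, every cover is a $3\varrho$-approximation. Otherwise, no set is activated and no probe is missed in that round. The sets active at its first probe then cover all blue elements. They were also active in all its red slots, so they cover at most $3\varrho k$ red elements. ∎
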